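# Time-Varying Nonconvex Optimization with O(n) Computational Complexity and O(δ) Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction-update algorithms for a cost that changes with time and is sampled with period $\delta$. Algorithms that avoid the inverse of the Hessian can be run on nonconvex costs, but the general bound on their mean stationarity error has been $O(\sqrt\delta)$, against $O(\delta)$ under strong convexity. We close this gap for every analytic or semialgebraic cost, and more generally for every cost definable in an o-minimal structure. If the prediction does not increase the new cost and the iterates stay bounded, then the *sum* of the stationarity errors is bounded independently of the sampling period. Critical points may be degenerate or non-isolated and may bifurcate, and fixed nonconvex constraints are allowed. The result extends the finite-length theorem of Łojasiewicz and Kurdyka to time-varying costs. We also obtain the rate $\delta^{q/(q+1)}$ for costs driven by streaming data with $q$ bounded derivatives, and $\delta^{1-o(1)}$ for all infinitely differentiable costs. Matching lower bounds hold for algorithms with local steps.

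*Keywords:* time-varying optimization, nonconvex optimization, Łojasiewicz theorem, streaming data

## 1 Introduction

Real-time control and estimation often require decisions that follow the solutions of

$$\min_{x\in\mathbb R^n}\ F(x,t)=f(x,t)+h(x),\qquad t\ge 0. \tag{1}$$

Here $f$ is smooth, and $h$ is a regularizer or the indicator of a constraint set. An algorithm produces $x_k$ at the times $t_k=k\delta$, $k\le K$, with horizon $T=K\delta$. Without convexity, its performance is measured by the mean stationarity error

$$\mathcal E=\frac1K\sum_{k=1}^K\|g_k\|,\qquad g_k\in\partial F(x_k,t_k). \tag{2}$$

When $h=0$, this means $g_k=\nabla_xf(x_k,t_k)$.

Rostami and Kia [1] proposed algorithms that need only $O(n)$ operations per step besides evaluating derivatives. They use the scalar $\nabla_tf$ to make a prediction that does not increase the new cost, and then take one gradient step. One of their motivations is that nonconvex costs have singular Hessians, yet their tracking analysis assumes strong convexity. This paper determines what their design principle achieves without convexity.

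*Literature review*

For strongly convex costs, gradient descent has tracking error $O(\delta)$ [2,3]. Hessian-based prediction gives $O(\delta^2)$ [4], and extrapolation gives higher orders, also near nondegenerate local minimizers of nonconvex costs [5]. These local results stop applying when the tracked minimizer degenerates or disappears.

For general nonconvex costs, the known guarantee is $\mathcal E=O(\sqrt\delta)$; see [6] and [5, Table 1]. The work [6] also reaches $O(\delta)$ with a normalized-gradient prediction when $|\nabla_tf|$ is bounded by a multiple of $\|\nabla_xf\|$. That hypothesis forces $\nabla_tf$ to vanish at every critical point. Square-root dependence on the drift also appears in the recent analysis of proximal gradient tracking without strong convexity [7].

For a *static* analytic or definable cost, bounded gradient trajectories have finite length [8,9], uniformly over definable families [10]. Discrete versions are given in [11,12]. The time-dependent extensions that we know are of three kinds:

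- Asymptotically autonomous results require the time-dependent term to decay sufficiently fast [13].
- High-gain limits of $\dot x=-\gamma\nabla_xf(x,t)$ are constructed under assumptions such as isolated critical points, without a uniform bound on length [14].
- Daniilidis and Drusvyatskiy [15] prove finite length for a point swept by a definable moving set. Their dynamics has no gradient term.

Our proof borrows three ideas. Points of least gradient on level sets (the talweg) are used in [10,16]. Bounding the speed of a moving set by a definable selection comes from [15], and is related to the $w_f$ condition of [17]. Adding a quadratic auxiliary term is familiar from inertial methods [18].

*Statement of contribution*

We prove that $\sum_k\|g_k\|$ is bounded independently of $\delta$ for every bounded descent sequence of a definable cost (Theorem 4.1). This gives $\mathcal E=O(\delta)$ for gradient descent, for proximal gradient descent, and for the three $O(n)$ algorithms of [1]. It also shows that bounded trajectories of time-varying definable gradient systems have finite length, uniformly in the gain. To our knowledge, both conclusions are new. Section 5 treats costs that are not definable and proves the lower bounds. The longer proofs are in the appendix.

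## 2 Preliminaries

Let $X=\{x:\|x\|\le R\}$, and let $\mathcal I$ be $[0,T]$ or $[0,\infty)$. We use the Fréchet subdifferential: $v\in\partial h(x)$ if $h(x)<\infty$ and
$$h(x')\ge h(x)+v^\top(x'-x)+o(\|x'-x\|).$$
We set $\partial F=\nabla_xf+\partial h$.

Fix an o-minimal structure on the real field, and call its sets and maps *definable* [19,20]. One such structure contains all semialgebraic maps, all restrictions of analytic functions to compact semialgebraic sets, and $\exp$. Anything obtained from definable objects by a first-order formula is definable. This includes infima, derivatives and subdifferentials.

A *definable family* is a definable object that depends on additional real parameters. An example is the set of all polynomials of a given degree. We use three standard facts, each valid for a whole family at once [19,20].

**(T1)** The domain of a definable curve $y$ splits into finitely many points and intervals on which each coordinate is $C^1$ and monotone. Their number is bounded over the family. Hence $\|y\|\le R$ implies $\int\|\dot y\|\le CR$.

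**(T2)** A definable set-valued map with nonempty values has a definable selection.

**(T3)** A definable map on a rectangle is $C^2$ outside a closed definable set with empty interior. A rectangle can be partitioned into a bounded number of definable cells compatible with finitely many given definable sets. Each cell is a point, a vertical segment, the graph of a continuous function on an open interval, or an open band between two such graphs.

Throughout, $C$ denotes a constant that depends only on the definable families involved, and **not on the values of any real parameters**. In particular, it does not depend on $R$, $T$, $\delta$ or the step size. For polynomial costs with $h=0$, it depends only on $n$ and the degree.

**Assumption 2.1** *(Tameness of the cost):* The function $f$ is $C^2$ near $X\times\mathcal I$, and its restriction to $X\times\mathcal I$ is definable. The function $h:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous, bounded below and definable. □

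**Assumption 2.2** *(Smoothness of the cost):* On $X\times\mathcal I$, we have $\|\nabla_{xx}f\|\le M$ and $\|\nabla_xf\|\le MR$. □

On a finite horizon, Assumption 2.2 always holds for some $M$.

**Lemma 2.1** *(Total drift of the gradient):* Let
$$V=\int_0^T\max_{x\in X}\|\nabla_{xt}f(x,t)\|\,dt.$$
Under Assumptions 2.1 and 2.2, $V\le CMR$.

**Proof.** Select a definable maximizer $y(t)$, and put $G(t)=\nabla_xf(y(t),t)$. For all but finitely many $t$, the chain rule gives $\|\nabla_{xt}f(y(t),t)\|\le\|\dot G\|+M\|\dot y\|$. Apply (T1) to $G$ and $y$. □

## 3 Objective statement

We consider the following scheme, whose prediction requirement is the design objective of [1].

> **Algorithm 1** (Prediction-update with descent across time)
>
> *Initialization:* $x_0\in X$ with $h(x_0)<\infty$, and $0<\alpha\le 1/(2M)$.
>
> *Prediction:* choose any $x^-_{k+1}$ with $F(x^-_{k+1},t_{k+1})\le F(x_k,t_{k+1})$.
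>
> *Update:* $x_{k+1}\in\operatorname{prox}_{\alpha h}\big(x^-_{k+1}-\alpha\nabla_xf(x^-_{k+1},t_{k+1})\big)$.

For $h=0$, the update is a gradient step. The choice $x_{k+1}^-=x_k$ is always admissible. Any other predictor becomes admissible if it is discarded whenever it is undefined or fails the test.

We assume throughout that all $x_k$ and $x_k^-$ lie in $X$. This is automatic when $\operatorname{dom}h\subseteq X$. The analysis uses only the following property of the iterates.

**Definition 3.1** *(Descent sequence):* Let $a>0$ and $e_k\ge0$. Points $x_0,\dots,x_K\in X\cap\operatorname{dom}h$ and vectors $g_k\in\partial F(x_k,t_k)$, $k\geq1$, form a *descent sequence* if $a\|g_k\|\le R$ and

$$F(x_{k+1},t_{k+1})\le F(x_k,t_{k+1})-a\|g_{k+1}\|^2+e_k. \tag{3}$$

It is *exact* if all $e_k=0$. Any sequence is called *$b$-local* if

$$\|x_{k+1}-x_k\|\le b\,(\|g_k\|+\|g_{k+1}\|+\delta),\qquad k\ge1. \tag{4}$$

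**Lemma 3.1** *(Function reduction of Algorithm 1):* Under Assumption 2.2, Algorithm 1 generates an exact descent sequence with $a=\alpha/9$. Moreover, $\|x_k-x_k^-\|\le2\alpha\|g_k\|$.

**Proof.** Evaluate all functions at $t_{k+1}$, and put $d=x_{k+1}-x_{k+1}^-$. Optimality of the proximal point gives
$$g_{k+1}:=\nabla_xf(x_{k+1})-\nabla_xf(x^-_{k+1})-d/\alpha\in\partial F(x_{k+1}).$$
Hence $\|d\|/(2\alpha)\le\|g_{k+1}\|\le3\|d\|/(2\alpha)$, and $a\|g_{k+1}\|\le R/3$. Comparing the proximal objective at $x_{k+1}$ and at $x^-_{k+1}$ gives
$$F(x^-_{k+1})-F(x_{k+1})\ge\Big(\frac1{2\alpha}-\frac M2\Big)\|d\|^2\ge\frac\alpha9\|g_{k+1}\|^2 .$$
The prediction requirement now yields (3). □

On a fixed horizon, summing (3) for an exact sequence bounds $\sum\|g_k\|^2$. This gives the known rate $O(\sqrt\delta)$. Our objective is to bound $\sum\|g_k\|$.

In the static theory, this is done by composing the cost with a function that has infinite slope at the critical values. That device does not carry over directly. Here the drift changes the cost by order $\delta$ at every step, and the critical values themselves move, merge and vanish.

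## 4 O(n) algorithms for nonconvex costs

**Theorem 4.1** *(Time-varying Łojasiewicz theorem):* Under Assumption 2.1, every descent sequence satisfies

$$\sum_{k=1}^K\|g_k\|\le\frac{CR}{a}+V+9\sqrt{\frac Ka\sum_{k=0}^{K-1}e_k}\,, \tag{5}$$

where $V$ is the integral defined in Lemma 2.1.

The proof is in the appendix. Combining (5) with Lemmas 2.1 and 3.1 gives our tracking guarantee.

**Theorem 4.2** *(Tracking guarantee of Algorithm 1):* Under Assumptions 2.1 and 2.2, for every $\delta>0$, Algorithm 1 satisfies

$$\sum_{k=1}^K\|g_k\|\le\frac{CR}{\alpha},\qquad\text{that is,}\qquad \mathcal E\le\frac{CR}{\alpha T}\,\delta. \tag{6}$$

**Remark 4.1** *(Scope of the bound):* At most $CR/(\alpha\epsilon)$ samples have $\|g_k\|\ge\epsilon$, however many samples are taken. For $h=0$, the predicted points obey the same bound, because $\|\nabla_xf(x_k^-,t_k)\|\le2\|g_k\|$. The bound concerns stationarity, not global optimality. The constant $C$ is not explicit, and even the static length bounds of [10] are exponential in $n$. □

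**Remark 4.2** *(Role of the temporal derivative):* The prediction of [1] has length $\delta|\nabla_tf|/\|\nabla_xf\|$, which blows up near critical points. Lemma A.2 shows that, up to an error integrable in time, the part of $\nabla_tf$ causing the blow-up is shared by all points of a level set. Subtracting it produces a one-form in the plane of time and cost value, whose integral along the iterates dominates $\sum\|g_k\|$ up to controlled errors. The form need not be closed. However, its exterior derivative has constant sign on finitely many cells, so Green's formula bounds the integral (Lemma A.1). □

### 4.1 Algorithms that use the time derivative of the cost

Let $h=0$, and suppose that $|\nabla_tf|\le K_1$ and $\|\nabla_{xt}f\|\le K_2$ on $X\times\mathcal I$. Algorithms 1–3 of [1] use a threshold $\epsilon>0$. Each either keeps $x_k$ or predicts $x^-_{k+1}=x_k-\ell_kd_k/\|d_k\|$, where
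$$\|d_k\|\ge\epsilon,\qquad\|d_k-\nabla_xf(x_k,t_k)\|\le K_2\delta,\qquad0\le\ell_k\le K_1\delta/\|d_k\|.$$

**Corollary 4.1** *(The algorithms of [1] without convexity):* Let Assumptions 2.1 and 2.2 hold, with $\alpha\le1/(2M)$ and $\delta\le2\epsilon^2/(MK_1+4\epsilon K_2)$. Then these three algorithms satisfy (6), with $C$ independent of $\epsilon$. They are $b$-local with $b=2\max\{1,K_2\}/M$.

**Proof.** We have $\|d_k-\nabla_xf(x_k,t_{k+1})\|\le2K_2\delta$. Therefore
$$f(x^-_{k+1},t_{k+1})-f(x_k,t_{k+1})\le\ell_k\Big(-\epsilon+2K_2\delta+\frac{MK_1\delta}{2\epsilon}\Big)\le0,$$
and Theorem 4.2 applies. For locality, $\ell_k\le K_1\delta\|d_k\|/\epsilon^2\le2(\|g_k\|+K_2\delta)/M$. By Lemma 3.1, the update has length at most $\|g_{k+1}\|/M$. □

### 4.2 Finite length and exact tracking in the limit

**Theorem 4.3** *(Length and limits of trajectories):* Let Assumption 2.1 hold.

1. For every $\gamma>0$, every solution of $\dot x=-\gamma\nabla_xf(x,t)$ that stays in $X$ has length at most $CR$. If $\mathcal I=[0,\infty)$, it therefore converges.
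2. Under Assumption 2.2, the same conclusions hold for Algorithm 1 with $x^-_{k+1}=x_k$.
3. Let $h=0$, and fix $T$, $a$ and $b$. Consider exact $b$-local descent sequences with $\delta\to0$, interpolated as step functions, or solutions as in part 1 with $\gamma\to\infty$. A subsequence converges pointwise to a curve $\bar x$ of bounded variation. This curve satisfies $\nabla_xf(\bar x(t),t)=0$ for all but countably many $t$.

The proof is in the appendix. Parts 1 and 2 impose no decay rate on the temporal variation. For example, they cover $f_0(x)+f_1(x)/\log(t+2)$ with arbitrary analytic $f_0$ and $f_1$. Part 3 needs no assumption on the critical set.

## 5 Costs that are not definable

In streaming problems, the cost is usually a definable function of the decision and the data, while the data signal is only smooth. Since Theorem 4.1 is uniform over families, it still determines the error. In this section, $T$, $a$ and $b$ are fixed, and $\delta=T/K\to0$. The proofs are in the appendix.

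**Theorem 5.1** *(Streaming data):* Let $f(x,t)=\phi(x,p(t))$, where $p$ is $C^q$, $q\ge1$, and $\|p^{(j)}\|\le L$ for $0\le j\le q$. Let $P$ be the ball of radius $L+1$ in the data space. Suppose that $\phi$ is $C^2$ near $X\times P$ and definable on it, and that $h$ is as in Assumption 2.1. Then every exact $b$-local descent sequence satisfies
$$\mathcal E=O\big(\delta^{q/(q+1)}\big),$$
uniformly over all such signals $p$.

**Theorem 5.2** *(Arbitrary smooth costs):* Let $h=0$, and let $f$ be $C^\infty$ near $X\times[0,T]$. Then every exact descent sequence satisfies $\mathcal E=O(\delta^{1-\beta})$ for every $\beta>0$.

The algorithm does not need to know which regularity the cost has. The next result shows that no predictor obeying (4) improves these rates, whatever information it uses.

**Theorem 5.3** *(Lower bounds):* Let $n=1$, $h=0$, $T=1$, and
$$f(x,t)=\psi(x)+p(t)x,\qquad \psi(x)=\max\{|x|-1,0\}^3.$$
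The following statements hold for all $b$-local sequences and all small $\delta$, with $c>0$ independent of $\delta$.

1. If $p(t)=t-\frac12$, then $\mathcal E\ge c\delta$.
2. For each $q$ and $\delta$, there is a signal with $|p^{(j)}|\le1$, $0\le j\le q$, for which $\mathcal E\ge c\delta^{q/(q+1)}$.
3. With suitable fixed $C^\infty$ functions in place of $\psi$ and $p$, we have $\mathcal E/\delta\to\infty$.

## 6 Conclusion

Descent across time gives $O(n)$ algorithms a mean stationarity error of order $\delta$ on every definable cost, the same order that gradient descent has under strong convexity. For streaming data, the exponent is $q/(q+1)$, so the earlier square-root rate corresponds to data with one bounded derivative. Both rates are optimal among algorithms with local steps. Our analysis keeps $h$ fixed in time, and moving nonconvex constraints remain to be treated.

## Appendix

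We first prove two lemmas. For bounded definable maps $u,z$ and a definable path $\Gamma$, write
$$\int_\Gamma u^\top dz=\int u(\Gamma(s))^\top\frac{d}{ds}z(\Gamma(s))\,ds.$$
The finitely many jumps of $z\circ\Gamma$ are ignored. By (T1), the integral converges absolutely.

**Lemma A.1** *(Signed integrals along graphs):* Let $Q=I\times[-H,H]$ be a compact rectangle. Let $u,z:Q\to\mathbb R^{n+1}$ belong to definable families, with $\|u\|\le1$ and $\|z\|\le2R$. Let $r:I\to[-H,H]$ be any definable function. Let $\Gamma$ follow its graph from left to right, joining the one-sided limits at each jump by a vertical segment. Then
$$\Big|\int_\Gamma u^\top dz\Big|\le CR,$$
where $C$ depends on the families of $u$ and $z$ but **not on $r$**.

**Proof.** Put $\omega=u^\top dz$. On the open set $O$ where $u$ and $z$ are $C^2$, write $\omega=A\,dt+B\,dr$ and $\Delta=\partial_tB-\partial_rA$. By (T3), partition $Q$ into at most $C$ cells compatible with $O$ and with $\{\Delta\ge0\}$. Every open cell lies in $O$, and $\Delta$ does not change sign on it. It suffices to bound the contribution of each cell by $CR$.

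Points contribute nothing. Since $\Gamma$ is injective, a one-dimensional cell contributes at most the length of $z$ along that cell. This is at most $CR$ by (T1).

Now let $U$ be an open cell. For $0<\sigma<\frac12$, remove the fraction $\sigma$ from both ends of its $t$-interval and from both ends of each vertical fiber. This leaves a compact band $U_\sigma\subset U$. Its four edges belong to definable families, with $\sigma$ as one more parameter. By (T1),
$$\int_{\partial U_\sigma}|\omega|\le CR\quad\text{uniformly in }\sigma.$$
Because $\Delta$ has one sign, Green's formula gives

$$\iint_{U_\sigma}|\Delta|=\Big|\int_{\partial U_\sigma}\omega\Big|\le CR. \tag{7}$$

Restrict $\Gamma$ to the interior of the $t$-interval of $U_\sigma$, and clip its height to the fibers of $U_\sigma$. The resulting path $\Gamma_\sigma$ agrees with $\Gamma$ in the interior of $U_\sigma$. Otherwise it runs along $\partial U_\sigma$ without repetition.

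The part of $U_\sigma$ below $\Gamma_\sigma$ is bounded by $\Gamma_\sigma$, the lower edge, and parts of the two vertical edges. These curves consist of finitely many monotone $C^1$ arcs, so Green's formula applies again. It gives
$$\Big|\int_{\Gamma\cap\operatorname{int}U_\sigma}\omega\Big|\le\iint_{U_\sigma}|\Delta|+2\int_{\partial U_\sigma}|\omega|\le CR.$$
Let $\sigma\to0$ and use dominated convergence. □

Next, add a scalar variable to the cost:
$$\Phi(y,t)=F(x,t)+\xi^2/a,\qquad y=(x,\xi)\in X\times[0,R].$$
A *probe* at time $t$ is a pair $(y,w)$ with $w=(g,2\xi/a)$ and $g\in\partial F(x,t)$. Its *level* is $\Phi(y,t)$. Note that $\nabla_t\Phi(y,t)=\nabla_tf(x,t)$.

Along a definable curve of times and probes with levels $r$, we have

$$\dot r=w^\top\dot y+\nabla_t\Phi(y,t)\,\dot t \tag{8}$$

at all but finitely many points. Indeed, $x(s)$, $\xi(s)$, $t(s)$ and $h(x(s))$ are differentiable outside a finite set. At any other interior point $s_0$, each $v\in\partial h(x(s_0))$ satisfies
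$$h(x(s))\ge h(x(s_0))+(s-s_0)\,v^\top\dot x(s_0)+o(|s-s_0|).$$
This holds on both sides of $s_0$, so $(h\circ x)'(s_0)=v^\top\dot x(s_0)$. The remaining terms of $\Phi$ are smooth.

**Lemma A.2** *(Temporal derivatives on a common level set):* There is a definable function $\rho:[0,T]\to[0,\infty)$ with $\int_0^T\rho\le CR$ and the following property. For all but finitely many $t$, any two probes at time $t$ with the same level satisfy

$$|\nabla_t\Phi(y,t)-\nabla_t\Phi(y',t)|\le\rho(t)\,(\|w\|+\|w'\|). \tag{9}$$

**Proof.** Let $\rho(t)\in[0,\infty]$ be the least nonnegative constant for which (9) holds, with the value $\infty$ if there is none. This function is definable jointly in $t$ and all parameters.

For $N>0$, put $\rho_N=\min\{\rho/2,N\}$. Wherever $\rho(t)>0$, some pair of probes on a common level violates (9) with $\rho_N(t)$ in place of $\rho(t)$. Select such a pair definably by (T2).

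The two levels agree as functions of $t$. Outside a finite set, (8) therefore gives
$$|\nabla_t\Phi(y,t)-\nabla_t\Phi(y',t)|\le(\|\dot y\|+\|\dot y'\|)(\|w\|+\|w'\|).$$
Consequently, $\rho_N\le\|\dot y\|+\|\dot y'\|$ almost everywhere on $\{\rho>0\}$. By (T1), $\int\rho_N\le CR$ uniformly in $N$.

Letting $N\to\infty$ gives $\int\rho\le CR$. The set $\{\rho=\infty\}$ is definable and has measure zero, so it is finite. Redefine $\rho=0$ there. □

**Proof of Theorem 4.1.** Put $s_k=\|g_k\|$, $\gamma=a/\delta$, $E=\sum e_k$ and $I=[t_1,t_K]$. Since $s_K\le R/a$, we may assume $K\ge2$, and it suffices to bound $\sum_{k=1}^{K-1}s_k$.

*Step 1: construction of the form.* For $t\in I$, define
$$\eta(t)=\max\{\|\nabla_xf(x,t)-\nabla_xf(x,t')\|:\ x\in X,\ t-\delta\le t'\le t\}.$$
This function is definable, and Fubini's theorem gives $\int_I\eta\le\delta V$. For a parameter $\lambda_0>0$, let
$$\lambda(t)=\eta(t)+16\rho(t)/\gamma+\lambda_0.$$

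Let $\Omega$ be the set of $(t,r)\in I\times\mathbb R$ for which some probe at time $t$ has level $r$. On $\Omega$, set
$$\mu(t,r)=\lambda(t)+\inf\{\|w\|:(y,w)\text{ is a probe at time }t\text{ with level }r\}.$$
By (T2), select a probe $(z,\bar w)(t,r)$ at that time and level with $\|\bar w\|\le\mu$. Define
$$\theta(t,r)=\nabla_t\Phi(z(t,r),t),\qquad u=-\bar w/\mu.$$
Outside $\Omega$, set $u=z=0$.

The maps $u$ and $z$ belong to definable families that do not involve the iterates. They satisfy $\|u\|\le1$ and $\|z\|\le2R$. By (8), along any definable path in $\Omega$,

$$u^\top dz=\frac{\theta\,dt-dr}{\mu}. \tag{10}$$

*Step 2: the path of the iterates.* For $1\le k<K$ and $t\in[t_k,t_{k+1})$, let
$$\xi(t)=as_k\Big(1-\frac{t-t_k}{2\delta}\Big),\qquad r(t)=F(x_k,t)+\frac{\xi(t)^2}{a}.$$
Extend $r$ continuously to $t_K$. It has finitely many definable pieces, so it is definable. Let $\Gamma$ be its graph with the jumps filled in, and take $H$ large enough to contain it. Lemma A.1 gives

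$$\int_\Gamma u^\top dz\le CR, \tag{11}$$

with $C$ independent of $K$ and of the iterates.

*Step 3: between sampling times.* We have $as_k/2\le\xi\le as_k\le R$. The point $(x_k,\xi(t))$, together with
$$w(t)=\big(g_k+\nabla_xf(x_k,t)-\nabla_xf(x_k,t_k),\ 2\xi(t)/a\big),$$
is a probe with level $r(t)$. Thus $(t,r(t))\in\Omega$, and
$$\|w\|\le3s_k+\lambda,\qquad\lambda\le\mu\le\|w\|+\lambda .$$

Moreover,
$$\dot r=\nabla_tf(x_k,t)-\xi s_k/\delta\le\nabla_tf(x_k,t)-\gamma s_k^2/2.$$
Apply (9) to this probe and to $(z,\bar w)$. For almost every $t$, we obtain
$$\frac{\theta-\dot r}{\mu}\ge\frac{\gamma s_k^2/2-\rho\|w\|}{\mu}-\rho .$$

There are two cases.

- If $s_k\ge\lambda$, then $\|w\|\le4s_k$, $\mu\le5s_k$ and $\rho\le\gamma s_k/16$. The right-hand side is at least $\gamma s_k/20-\rho$.
- If $s_k<\lambda$, then $\|w\|\le4\lambda\le4\mu$. The right-hand side is at least $-5\rho$.

In both cases,

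$$\frac{\theta-\dot r}{\mu}\ge\frac\gamma{20}(s_k-\lambda)-5\rho. \tag{12}$$

*Step 4: at sampling times.* At an interior sampling time $t_{k+1}$, the left limit of $r$ is at least $F(x_k,t_{k+1})$. By (3), the right limit is
$$F(x_{k+1},t_{k+1})+as_{k+1}^2\le F(x_k,t_{k+1})+e_k.$$
Thus $r$ jumps upward by at most $e_k$. On a vertical segment, the form equals $-dr/\mu$ inside $\Omega$ and zero outside. Each such segment therefore contributes at least $-e_k/\lambda_0$.

*Step 5: summation.* Combining (10)–(12) with Step 4 gives
$$\frac a{20}\sum_{k=1}^{K-1}s_k\le CR+\frac\gamma{20}\int_I\lambda+5\int_I\rho+\frac E{\lambda_0}.$$
Here $\gamma\int_I\lambda\le aV+16\int_I\rho+aK\lambda_0$, and $\int_I\rho\le CR$. Hence
$$\sum_{k=1}^{K}s_k\le\frac{CR}a+V+K\lambda_0+\frac{20E}{a\lambda_0}.$$
The constant does not depend on $\lambda_0$. Taking the infimum over $\lambda_0>0$ proves (5), since $2\sqrt{20}<9$. □

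**Proof of Theorem 4.3.** For part 1, take $h=0$, fix a finite $T$, and sample the solution with period $\delta=T/K$. Taylor expansion gives
$$f(x_{k+1},t_{k+1})=f(x_k,t_{k+1})-\gamma\delta\|g_{k+1}\|^2+O(\delta^2),$$
uniformly in $k$. For small $\delta$, the samples form a descent sequence with $a=\gamma\delta$ and $E=\sum e_k=O(\delta)$. Multiplying (5) by $a$ gives
$$\sum_k\gamma\delta\|g_k\|\le CR+\gamma\delta V+9\sqrt{\gamma TE}.$$
As $\delta\to0$, this becomes $\int_0^T\|\dot x\|\le CR$, with $C$ independent of $T$ and $\gamma$.

Part 2 follows from (6) and $\|x_{k+1}-x_k\|\le2\alpha\|g_{k+1}\|$.

For part 3, the total variations are uniformly bounded, by (4) and (5) or by part 1. Helly's selection theorem gives a pointwise limit $\bar x$ of bounded variation. Along the approximating curves, $\int_0^T\|\nabla_xf\|\,dt$ is $O(\delta)$ or $O(1/\gamma)$. By dominated convergence, $\nabla_xf(\bar x(t),t)=0$ almost everywhere. The equality then holds at every continuity point of $\bar x$, and hence outside a countable set. □

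**Proof of Theorem 5.1.** Here $c$ denotes constants independent of $\delta$ and $p$. Put $J=\lceil\delta^{-q/(q+1)}\rceil$, so that $J\delta\to0$. Cover the indices $1,\dots,K$ by at most $K/J+1$ windows, each of at most $J$ steps. Fix a window, and let $\Sigma$ be the sum of $\|g_k\|$ over it, including both endpoints.

Let $\tilde p$ be the Taylor polynomial of $p$ of degree $q-1$ at the start of the window. For small $\delta$, it stays in $P$ on the window, and $\|\dot{\tilde p}\|\le c$. The costs $\tilde f=\phi(x,\tilde p(t))$ belong to one definable family, and their drift $V$ on the window is at most $c$. Also,
$$\|\nabla_xf-\nabla_x\tilde f\|\le\nu:=c(J\delta)^q.$$

Replace $g_k$ by $\tilde g_k=g_k+\nabla_x(\tilde f-f)(x_k,t_k)$. Then $\frac a2\|\tilde g_k\|^2\le a\|g_k\|^2+a\nu^2$, and $\frac a2\|\tilde g_k\|\le R$ for small $\delta$. The iterates thus form a descent sequence for $\tilde f+h$, with parameter $a/2$ and
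$$e_k=a\nu^2+\nu\|x_{k+1}-x_k\|.$$
By (4), $\sum e_k\le J(a\nu^2+b\nu\delta)+2b\nu\Sigma$. Theorem 4.1 now gives
$$\Sigma\le c\Big(1+J\nu+\sqrt{J^2\nu^2+J^2\nu\delta+J\nu\Sigma}\Big).$$
Since $J\nu\le c$ and $J\delta\le1$, we get $\Sigma\le c(1+\sqrt\Sigma)$, and so $\Sigma\le c$. Summing over the windows yields $\mathcal E\le c(1/J+1/K)$. □

**Proof of Theorem 5.2.** We first show that, for polynomials of degree at most $D\ge2$, Theorem 4.1 holds with $C\le D^{m}$, where $m$ depends only on $n$.

Measure the complexity of a semialgebraic set by the number and degrees of the polynomials describing it. In a fixed number of variables, eliminating the quantifiers of a fixed formula increases complexity at most polynomially. Cylindrical decomposition likewise produces polynomially many cells of polynomial complexity. These bounds do not depend on the real coefficients [21, Chapters 11 and 14].

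Fix numerical values for all parameters in the proof of Theorem 4.1. The selections in (T2) can be given by fixed first-order formulas [19, Chapter 6]. Thus $\rho$, $u$, $z$, the cells, and the curves whose lengths enter $C$ all arise from $f$ by a bounded number of such operations, in a bounded number of variables. Both bounds depend only on $n$. The constant $C$ comes only from the number of cells and the number of monotonicity intervals of those curves. These numbers are polynomial in $D$, which proves the claim.

By simultaneous polynomial approximation [22], for every $j$ there are polynomials $f_D$ of degree at most $D$ with
$$\|f-f_D\|_{C^2(X\times[0,T])}\le\nu:=c_jD^{-j}.$$
For large $D$, an exact descent sequence for $f$ is a descent sequence for $f_D$, with parameter $a/2$ and $e_k=2\nu+a\nu^2$. The drift $V$ of $f_D$ stays bounded. Theorem 4.1 gives
$$\sum_k\|g_k\|\le c_j'\big(D^m+KD^{-j/2}\big).$$
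Take $D=\lceil K^{2/j}\rceil$ and $j\ge2m/\beta$. The sum is then $O(K^\beta)$. □

**Proof of Theorem 5.3.** Consider a window of samples of duration at most $\tau$, and let $\Sigma$ be the sum of $|g_k|$ over it. Suppose that it contains a block of $N$ samples with $p\le-A$ and a block of $N$ samples with $p\ge A$. We claim that

$$\Sigma\ge\min\{NA,\ 1/b-\tau/2\}. \tag{13}$$

We have $g_k=\psi'(x_k)+p(t_k)$, with $\psi'\le0$ on $(-\infty,1]$ and $\psi'\ge0$ on $[-1,\infty)$. If $x_k\le1$ throughout the first block, or $x_k\ge-1$ throughout the second, then $\Sigma\ge NA$. Otherwise, the sequence travels a distance of at least $2$ in the window. Then (4) gives $2\le b(2\Sigma+\tau)$, which proves (13).

For part 1, take $\tau=\min\{\frac12,\frac1b\}$ and the window $|t-\frac12|\le\tau/2$. Use its outer quarters as the blocks, with $A=\tau/4$. For small $\delta$, (13) gives $\Sigma\ge1/(2b)$.

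For part 2, take $J=12\lceil\delta^{-q/(q+1)}\rceil$ and
$$p(t)=\Big(\frac{J\delta}{2\pi}\Big)^q\sin\frac{2\pi t}{J\delta}.$$
The derivative bounds hold once $J\delta\le2\pi$. In each period, we may take $N=J/3$ and $A=\frac12(J\delta/2\pi)^q$, so that $NA\ge(2\pi)^{-q}/6$. Since $J\delta\to0$, each of the $\lfloor K/J\rfloor$ periods contributes at least a positive constant. Hence $\mathcal E\ge c/J$.

For part 3, take a smooth convex $\psi$ that vanishes exactly on $[-1,1]$ and satisfies $|\psi'(\pm2)|\ge1$. Let $p(t)=e^{-1/t}\sin(1/t)$ for $t>0$, and $p(t)=0$ otherwise. Inequality (13) still holds. Any finite number of sign changes of $p$ can be enclosed in disjoint short windows, and each window contributes at least $1/(2b)$ once $\delta$ is small. Therefore $\mathcal E/\delta=\sum|g_k|\to\infty$.

In all three examples, a gradient step with $\alpha\le1/(2M)$ maps $[-2,2]$ into itself. The examples therefore meet the boundedness hypothesis of the upper bounds. □
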